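\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\VV}{\mathrm{V}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rad}{rad}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Near-Sharp Conditions for Finite-time Clique Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ nodes that repeatedly replace the states of $m$ freely chosen nodes by their average. Liu, Li, Anderson and Shi stated that consensus can be reached in finite time from all initial values exactly when $m$ divides $n$ and the two have the same prime factors. We show that this condition is not necessary, and we identify the quantity that governs the problem. Let $\lambda(m)$ be the least $k$ such that $m$ divides $\mathrm{lcm}(1,\dots,k)^2$. For $n>m$, finite-time convergence requires that every prime factor of $n$ divides $m$ and that $n-m\ge\lambda(m)$. For large $m$ these conditions become sufficient when $\lambda(m)$ is multiplied by a fixed power of $\log m$. A factor $1+o(1)$ is enough if $m$ is squarefree and has a prime factor above a fixed power of $\log m$. As a consequence, for a set of $m$ of density one, the condition on prime factors alone is necessary and sufficient for all $n\ge m$. For feasible $n\ge 3m/2$ we also determine the least number of steps up to an additive $O(n/m)$, correcting the value stated earlier.
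\end{abstract}

\section{Introduction}

In a gossip averaging algorithm, small groups of nodes average their states one group after another, and all states approach the network average \cite{Boyd}. A carefully chosen order of the groups may reach the average exactly. For groups of two nodes, Shi, Li, Johansson and Johansson \cite{Shi} proved that this is possible if and only if the number $n$ of nodes is a power of two, and that the fastest algorithm takes $(n/2)\log_2n$ steps. Coviello Gonzalez and Chrobak \cite{CC} characterized the individual integer vectors with integer mean that pairwise averaging can equalize. Other network sizes become feasible if the weights or the group sizes may vary \cite{HSJ,Takezawa}, and such schemes are used in decentralized optimization \cite{Nguyen}.

Liu, Li, Anderson and Shi \cite{Liu} introduced clique gossiping and considered plain averaging over cliques of one fixed size $m$. Their Theorem~3 has three parts. It constructs a finite-time convergent algorithm whenever $m$ divides $n$ and both have the same prime factors. It asserts that no other pair $(n,m)$ admits one. It also asserts that the length $\delta n/m$ of the construction is optimal, where $\delta$ is the least integer with $n\mid m^\delta$. The construction is correct, but the other two assertions are not, as Examples 1 and 3 below show.

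This reopens both questions. Existence is hardest when $n$ is close to $m$, because few nodes stay outside each clique and only these nodes can keep earlier values. We determine, nearly exactly, how many such nodes are needed.
\begin{itemize}
\item We prove that finite-time convergence with $n>m$ forces $n-m\ge\lambda(m)$, where $\lambda(m)$ is the least $k$ with $m\mid\mathrm{lcm}(1,\dots,k)^2$. Conversely, let $m$ be large and let every prime factor of $n$ divide $m$. Then $n-m\ge\lambda(m)\lceil\log_2m\rceil^{60}$ is sufficient. For squarefree $m$ with $\lambda(m)\ge\lceil\log_2m\rceil^{60}$, the bound $n-m\ge(1+o(1))\lambda(m)$ is sufficient. This classifies all $n$ for a set of $m$ of density one, and it gives feasible pairs with $n-m=m^{o(1)}$.
\item We prove that a fastest algorithm takes $\delta+(n/m)\log_mn+O(n/m)$ steps for every $m\ge2$ and every $n\ge3m/2$ whose prime factors divide $m$. In two ranges we find the exact number.
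\end{itemize}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:exist} treats existence and Section~\ref{sec:fast} treats the number of steps. Section~\ref{sec:concl} lists what remains open.

\section{Problem Definition}\label{sec:def}

\subsection{Clique-gossip Averaging Algorithm}

Let $\VV=\{1,\dots,n\}$ and $2\le m\le n$. Node $i$ holds a state $x_i\in\R$. A \emph{step} selects a set $\CC\subset\VV$ of $m$ nodes, called a clique, and replaces their states by their mean. We write $\Mb_{\CC}$ for its matrix.

\begin{definition}
A sequence of cliques $\CC_1,\dots,\CC_T$ is \emph{exact} if $\Mb_{\CC_T}\cdots\Mb_{\CC_1}=\mathbf{1}\mathbf{1}^\top/n$. The least length of an exact sequence is denoted by $T(n,m)$, with $T(n,m)=\infty$ if there is none.
\end{definition}

As in \cite[Theorem~3]{Liu}, the underlying graph may be chosen to contain the cliques used. Each finite sequence that is not exact equalizes only a proper subspace of initial values, and there are countably many finite sequences. Hence a globally finite-time convergent $m$-regular algorithm in the sense of \cite{Liu} exists if and only if $T(n,m)<\infty$. Otherwise almost every initial value is equalized by no finite sequence; see \cite[Lemma~1]{Shi}.

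Constant vectors are fixed by every step. A sequence is therefore exact as soon as it sends all vectors of sum zero to $\mathbf0$. In our constructions the states always have sum zero.

\subsection{Arithmetic Parameters}

Let $\delta=\delta(n,m)$ be the least integer with $n\mid m^\delta$. It exists if and only if every prime factor of $n$ divides $m$, and then $\delta\le\log_2n$. For a prime $p$, we write $p^r\,\|\,m$ if $r\ge1$ is the exponent of $p$ in $m$. Put
\[
\lambda(m)=\max_{p^r\|m}p^{\lceil r/2\rceil},\qquad
\lambda_2(m)=\max_{p^r\|m,\ r\ge2}p^{\lceil r/2\rceil},\qquad
L=\lceil\log_2m\rceil,
\]
with $\lambda_2(m)=1$ for squarefree $m$. Thus $\lambda(m)$ is the least $k$ with $m\mid\mathrm{lcm}(1,\dots,k)^2$. For squarefree $m$ it is the largest prime factor. Constants implied by $O(\cdot)$ are absolute.

\section{Existence of Finite-time Convergent Algorithms}\label{sec:exist}

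We begin with a pair for which $m$ does not divide $n$ and the prime factors differ.

\medskip
\noindent{\bf Example 1.} Let $n=9$ and $m=6$. After the cliques $\{1,\dots,6\}$ and $\{4,\dots,9\}$, nodes $4,\dots,9$ hold some value $b$ and nodes $1,2,3$ hold $-2b$. The clique $\{1,2,4,5,6,7\}$ now has sum zero. After it is averaged, so has $\{1,2,3,4,8,9\}$. These four cliques form an exact sequence. The necessity proof in \cite{Liu} assumes that certain prime powers never cancel from the denominators of the states. Here, starting from $(1,0,\dots,0)^\top$, node $1$ holds $1/6$ after one step and $1/9$ after three.
\medskip

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n>m\ge2$.
\begin{enumerate}[(i)]
\item If $T(n,m)<\infty$, then every prime factor of $n$ divides $m$, and $n-m\ge\lambda(m)$.
\item There is an absolute constant $m_0$ with the following property. If $m\ge m_0$, every prime factor of $n$ divides $m$, and
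\begin{equation}\label{eq:hyp}
n-m\ \ge\ \max\big\{(1+1/L)\,\lambda(m),\ L^{60}\lambda_2(m)\big\},
\end{equation}
then $T(n,m)<\infty$. If in addition $n<3m/2$, then $T(n,m)=O(L^3)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The right side of \eqref{eq:hyp} is at most $L^{60}\lambda(m)$ for $m\ge3$. It equals $(1+1/L)\lambda(m)$ whenever $\lambda(m)\ge L^{60}\lambda_2(m)$. We have not optimized the exponent $60$.
\end{remark}

\begin{corollary}\label{cor}
For all $m$ outside a set of natural density zero and for every $n\ge m$, we have $T(n,m)<\infty$ if and only if every prime factor of $n$ divides $m$.
\end{corollary}

\noindent{\bf Example 2.} Part (i) excludes $(n,m)=(8,6)$ and $(27,24)$, since $\lambda(6)=3$ and $\lambda(24)=4$. In the other direction, let $s$ be the product of the primes up to a large bound, let $\varphi$ be Euler's function, and put
\[
t=4\varphi(s),\qquad n=2^{s+t},\qquad m=2^t(2^s-1).
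\]
Suppose that $p^r\,\|\,2^s-1$ and that $2$ has order $o$ modulo $p$. Lifting the exponent gives $p^r\le s\,\Phi_o(2)\le s3^{\varphi(s)}$, where $\Phi_o$ is the cyclotomic polynomial. So $\lambda(m)\le2^{t/2}$ for large $s$, while $n-m=2^t$, and \eqref{eq:hyp} holds. As $\varphi(s)/s\to0$, these feasible pairs have $n-m=m^{o(1)}$.

\subsection{Proof of Sufficiency for Theorem \ref{thm:main}}

For $n\ge3m/2$ the claim follows from Theorem~\ref{thm:fast}, which is proved independently. So let $k=n-m<m/2$. We take $m$ sufficiently large throughout, and we note that $k\ge L^{60}$.

After a step, we call the $m$ nodes just averaged the \emph{base} and the other $k$ nodes the \emph{spares}. The base holds the value
\begin{equation}\label{eq:base}
v=-\frac1m\sum_{i\text{ spare}}x_i .
\end{equation}
The next clique consists of some number $j$ of spares and $m-j$ base nodes. The $j$ base nodes left out become spares. In effect, a step overwrites $j$ spare values by $v$.

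Two steps whose cliques cover $\VV$ turn any vector of sum zero into a multiple of the vector with spares equal to $1$ and base equal to $-k/m$. By linearity we need only treat this one vector. It suffices to reach a state in which some $k$ nodes have sum zero. Averaging their complement then produces $m$ zeros, and one more step finishes.

The proof has six stages. Stage 1 produces values of both signs and of many sizes. Stage 2 sets aside nodes that keep every later value available. Stages 3 and 4 gain control of clique sums modulo $m$. Stage 5 upgrades this to exact control, and Stage 6 finds the $k$ nodes.

\medskip
\noindent{\bf Stage 1. Signs and sizes.} A \emph{class} is a set of nodes with equal states.

\begin{lemma}\label{lem:real}
After at most $L^2$ steps we can reach a state in which the spares are divided into at most $L$ classes, each of at least $\lfloor k/L\rfloor$ nodes, with the following properties. If $M>0$ is the largest absolute value of a state, then
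\begin{enumerate}[(a)]
\item some state is at least $M/L^5$ and some state is at most $-M/L^5$;
\item every real $x$ with $|x|\le2M$ is within $L^5kM/m$ of a sum of at most $L^5$ differences of states.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k/m>L^{-3}$, the initial state has these properties, with the empty sum in (b). So assume $k/m\le L^{-3}$. Put $b=\lfloor k/L\rfloor$ and $\varepsilon=b/m$. Divide the spares into $L$ classes of sizes $b_i\in\{b,b+1\}$, and overwrite whole classes in the cyclic order $1,\dots,L,1,\dots$. Write the value of class $i$ after it has been overwritten $g$ times as $(-\varepsilon)^ga_{g,i}$. By \eqref{eq:base},
\[
a_{0,i}=1,\qquad
a_{g+1,i}=\sum_{l\ge i}\frac{b_l}{b}\,a_{g,l}-\varepsilon\sum_{l<i}\frac{b_l}{b}\,a_{g+1,l}.
\]
We compare these numbers with $B_{g,i}=\binom{g+L-i}{g}$, which satisfy
\[
B_{g+1,i}=\sum_{l\ge i}B_{g,l},\quad B_{g,L}=1,\quad
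1\le\frac{B_{g,i}}{B_{g,i+1}}\le g+1,\quad 1\le\frac{B_{g+1,1}}{B_{g,1}}\le L .
\]
Let $G$ be the largest $g$ with $\varepsilon B_{g,1}\le L^{-3}$. Since $\varepsilon B_{1,1}\le k/m$ and $B_{L,1}\ge2^{L-1}\ge m/2$, we have $1\le G<L$. By maximality, $\varepsilon B_{G,1}>L^{-4}$.

We claim that $|a_{g,i}/B_{g,i}-1|\le3g/L^2$ for $g\le G$, by induction in the order of the steps. In the recursion for $a_{g+1,i}$ with $g+1\le G$, the factors $b_l/b$ in the first sum add a relative error of at most $2/b\le L^{-2}$. The second term has absolute value at most $2L\varepsilon B_{g+1,1}\le2L^{-2}$. As $B_{g+1,i}\ge1$, the claim follows. In particular $0.9\le a_{g,i}/B_{g,i}\le1.1$.

Stop just before class $L$ is overwritten for the $G$-th time, and divide all states by $(-\varepsilon)^{G-1}$. Class $L$ holds $M=a_{G-1,L}\in[0.9,1.1]$. Class $i<L$ holds $-\varepsilon a_{G,i}$, and the base holds $-\varepsilon a_{G,L}$. Classes $L$ and $1$ give (a).

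For $i<L$ we have $B_{G,i}\ge2$, so the difference $f_i=\varepsilon(a_{G,i}-a_{G,L})$ lies between $0.35\,\varepsilon B_{G,i}$ and $1.1\,\varepsilon B_{G,i}$. Hence $f_1\ge L^{-4}/3$, $f_i/f_{i+1}\le4L$ and $f_{L-1}\le2k/m$. Reducing $x$ successively modulo $f_1,\dots,f_{L-1}$ uses at most $7L^4+4L^2$ differences and proves (b).
\end{proof}

\noindent{\bf Stage 2. Stored values.} List the values of the spare classes as $y_1,y_2,\dots$. At each later step, append the old base value to the list. Every spare then holds a listed value. We shall make only $O(L^3)$ further steps, so the list always has fewer than $L^4$ entries. Put
\[
\sigma=\lfloor k/L^6\rfloor,\qquad \kappa=8\lfloor k/L^{11}\rfloor .
\]
When a value is listed, we reserve $\sigma$ spares holding it as its \emph{stock}. The unreserved spares form the \emph{pool}, which has at least $k-k/L^2$ nodes. Each step will use at most $2\kappa$ nodes of each stock. Every stock therefore retains at least $\sigma/2$ nodes.

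Let $\Lambda^-$ be the additive group generated by the differences of listed values. Let $\Lambda$ be generated by these and by $g=y_1-v$. Both groups are cyclic, and $\Lambda\ne0$. We rescale all values now and after every step so that $\Lambda=\Z$. Then $\Lambda^-=\iota\Z$ for an integer $\iota\ge0$, which we call the \emph{index}, and
\[
\gcd(g,\iota)=1 .
\]
For $z\in\Z$, let $\|z\|$ be the least number of terms needed to write $z$ as a sum of differences between members of $\{v,y_1,y_2,\dots\}$. This length is subadditive. It is unaffected by the common rescaling, and it does not increase as the list grows.

Call an integer $j$ \emph{admissible} if $2\sigma\le j\le k-k/L^2$.

\begin{lemma}\label{lem:move}
For each admissible $j$ there is $\beta\in\Lambda^-$ such that, for every $z$ with $\|z\|\le\kappa$, one step can change the base value to $v+w/m$, where
\begin{equation}\label{eq:w}
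w=jg+\beta+z .
\end{equation}
The new index is $m/\gcd(w,m)$, and the rescaling multiplies all values by this number.
\end{lemma}

\begin{proof}
Take $\kappa$ nodes from each stock, enough pool nodes to make $j$ spares, and $m-j$ base nodes. Their sum is $mv+jg+\beta$, where $\beta\in\Lambda^-$ is the sum of $x_i-y_1$ over the chosen spares. For each term $y-y'$ in a shortest expression of $z$, exchange a node of value $y'$ for one of value $y$, using the stocks and the base. Each count changes by at most $\kappa$, so the resulting clique exists. At least $j-\kappa\ge\sigma$ base nodes are left out, enough for the new stock. Before rescaling, the new groups are $\Lambda^-=\Z$ and $\Lambda=\Z+\Z w/m$.
\end{proof}

We shall need admissible numbers with prescribed divisors. If $u\le2\sigma$, Chebyshev's estimate gives more than $L$ primes in $[k/(4u),k/(2u)]$, and one of them does not divide $m$. If $u>2\sigma$ is a prime factor of $m$, then $u$ itself is admissible by \eqref{eq:hyp}. In both cases we obtain an admissible number
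\[
j(u)=uj'\qquad\text{with}\quad\gcd(j',m)=1 .
\]

\noindent{\bf Stage 3. Making all states integers.} In this stage we use $j=j(1)$ and $z\in\Lambda^-$. Let $p^r\,\|\,m$. If $p$ divides the index, then $w\equiv jg\not\equiv0\pmod p$, so $p^r$ divides the next index. If not, some difference $f$ of listed values is not divisible by $p$. One of the choices $z=0$ and $z=f$ then gives $p\nmid w$.

After at most $L$ steps, every prime factor of $m$ thus divides the index. Make $\delta$ further steps with $z=0$. Each has index $m$. At the end of Stage 1 we had $ny_1=\sum_i(y_1-x_i)\in\Z$. Since then the values have been multiplied by a multiple of $m^\delta$, hence of $n$. So $y_1\in\Z$, and all states are integers from now on.

\medskip
\noindent{\bf Stage 4. Short representatives modulo $m$.} For a divisor $d$ of $m$ with $\gcd(d,m/d)=1$, let $\omega(d)$ be its number of distinct prime factors, and consider the following property.
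\begin{quote}
$H(d)$: the index is $m/d$, and some set $\Gamma\subset\Lambda^-$ represents all residues modulo $d$ and has $\|\gamma\|\le2\omega(d)k/L^{13}$ for all $\gamma\in\Gamma$.
\end{quote}
Property $H(1)$ holds with $\Gamma=\{0\}$. We pass from $H(d)$ to $H(dq)$ in three steps, where $q=p^r\,\|\,m$ and $p\nmid d$. Put
\[
d'=m/(dq),\qquad u=p^{\lceil r/2\rceil},\qquad u'=q/u\le u .
\]
Call $p$ \emph{small} if $u\le k/L^{13}$, and \emph{large} otherwise. By \eqref{eq:hyp}, a large prime has $r=1$. We treat all small primes before the large ones.

In each of the three steps, $z$ contains a summand $\gamma\in\Gamma$, chosen last so that $d\mid w$. The rescaling factors are then coprime to $d$, and the rescaled $\Gamma$ still represents all residues modulo $d$.

The first step uses $j=j(1)$ and $z=\gamma$. Since $w\equiv jg\pmod{m/d}$, the index remains $m/d$. Afterwards $\Gamma\subset(qd')^2\Z$, so the summand $\gamma$ never affects congruences modulo $q^2$ or $d'$.

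\smallskip
\emph{Case 1: $p$ is small.} The second step uses $j=j(u)$ and $z=\gamma$. Then $w\equiv jg\pmod{qd'}$, so $\gcd(w,m)=du$ and the new index is $u'd'$. After rescaling, the old $g$ has become a difference $f\in u'd'\Z$ of listed values with $p\nmid f/u'$. The new $g$ is coprime to $u'd'$.

The third step uses $j=j(u')$. Since $u'\mid jg+\beta$, there is $c$ with $0\le c<u$ and $q\mid jg+\beta+cf$. Take $z=cf+\gamma$. Modulo $d'$ we have $w\equiv jg$, which is a unit. Hence $\gcd(w,m)=dq$, and the new index is $d'$. In the units before this step, put
\[
\Gamma'=\{c'g+cf+\gamma:\ 0\le c'<u',\ 0\le c<u,\ \gamma\in\Gamma\}.
\]
This set represents all residues modulo $dq$: choose $c'$ to fix the residue modulo $u'$, then $c$ to fix it modulo $q$, and then $\gamma$ to fix it modulo $d$. After the step, $\Gamma'$ lies in $\Lambda^-$ and has been multiplied by $d'$, a unit modulo $dq$. The bound on lengths grows by at most $2u\le2k/L^{13}$. So $H(dq)$ holds.

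\smallskip
\emph{Case 2: $p$ is large.} Put $B=L^{13}$, so that $p>L^{47}>2B^3$. Since $\Lambda^-=pd'\Z$, some difference $f$ of listed values is divisible by $p$ but not by $p^2$. The second step uses $j=j(p)$ and $z=tf+\gamma$, with $0\le t<2B^3$ to be chosen. For every $t$ we have $\gcd(w,m)=dp$, and the new index is $d'$.

After rescaling, the old $g$ becomes $g_0=d'g$, a unit modulo $p$. The difference between the new and old base values becomes $f_0=w/(dp)$, a unit modulo $d'$. The $2B^3$ choices of $t$ give distinct residues $\theta=f_0/g_0$ modulo $p$. Fewer than $2B^3$ residues have the form $a/b$ with $1\le b\le B$ and $|a|<B^2$. Choose $t$ so that $\theta$ is not among them.

By Dirichlet's approximation theorem, $b\theta\equiv a\pmod p$ for some $1\le b\le B$ and $|a|\le p/B$. Our choice of $t$ gives $|a|\ge B^2$. Every integer $x\in[0,p)$ can be written as $x=as+c$ with $0\le c<|a|$ and $|s|\le p/B^2$. Then
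\begin{equation}\label{eq:cover}
xg_0\equiv cg_0+bsf_0\pmod p,\qquad |c|,\ |bs|\le p/B\le k/L^{13}.
\end{equation}

The third step uses $j=j(1)$. With the current $g$ and $\beta$, choose $x\in[0,p)$ such that $p\mid jg+\beta+xg_0$, and let $s$ be as above. For each $s'\in\{s,\dots,s+L\}$, the choice
\[
z=(x-as')g_0+bs'f_0+\gamma
\]
gives $dp\mid w$, and it has $\|z\|=O(k/L^{12})\le\kappa$. Modulo $d'$ we have $w\equiv jg+bs'f_0$. Each prime factor of $d'$ is large, so it exceeds $B$ and does not divide $bf_0$. It therefore divides $w$ for at most one $s'$. Thus some $s'$ gives $\gcd(w,m)=dp$, and the new index is $d'$. By \eqref{eq:cover}, the set
\[
\Gamma'=\{cg_0+c'f_0+\gamma:\ |c|,|c'|\le p/B,\ \gamma\in\Gamma\}
\]
represents all residues modulo $dp$. As in Case 1, it establishes $H(dp)$.

\smallskip
After at most $3L$ steps we have $H(m)$. In particular, $\Gamma$ represents all residues modulo $m$ by elements of length at most $2k/L^{12}\le\kappa/8$.

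\medskip
\noindent{\bf Stage 5. Short representatives of all integers.} From now on we use only steps with $m\mid w$, so there is no more rescaling. Express the number $M$ of Lemma~\ref{lem:real} in the present units. All states lie in $[-M,M]$. We have made $O(L^2)$ steps, each of which multiplies the common denominator by at most $m$. Hence $\log M=O(L^3)$.

We now build a maximal dissociated set, a standard device of additive combinatorics \cite{TV}. Let $v_1,\dots,v_t$ be the base values produced so far in this stage. Let $A$ be the set of subset sums of $v_1-y_1,\dots,v_t-y_1$. With $j=j(1)$ in \eqref{eq:w}, let
\[
P=\{v+w/m:\ \|z\|\le\kappa,\ m\mid w\}
\]
be the set of base values available next. If some $v'\in P$ has $v'-y_1\notin A-A$, make that step. This doubles $|A|$. Since $2^t=|A|\le4tM+1$, the process stops with $t=O(L^3)$. At that point $P-y_1\subset A-A$. All lengths below refer to this final state.

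First we show that
\begin{equation}\label{eq:short}
z\in m\Z,\quad\|z\|\le\kappa/2\qquad\Longrightarrow\qquad\|z/m\|\le2t .
\end{equation}
Choose $\gamma\in\Gamma$ with $m\mid jg+\beta+\gamma$. The choices $\gamma$ and $\gamma+z$ give two members of $P$ that differ by $z/m$. Members of $A-A$ have length at most $t$, and \eqref{eq:short} follows.

Next let $z\in m\Z$ be arbitrary. Cut a shortest expression of $z$ into $s=\lceil4\|z\|/\kappa\rceil$ pieces of at most $\kappa/4$ terms, with partial sums $0=z_0,z_1,\dots,z_s=z$. Put $\gamma_0=\gamma_s=0$. For $0<i<s$ choose $\gamma_i\in\Gamma$ with $m\mid z_i+\gamma_i$. The increments of the sequence $z_i+\gamma_i$ satisfy the hypothesis of \eqref{eq:short}. Therefore
\begin{equation}\label{eq:divide}
\|z/m\|\le2t\big(4\|z\|/\kappa+1\big)\qquad(z\in m\Z).
\end{equation}

Let $K$ be the maximum of $\|x\|$ over integers $|x|\le2M$. It is finite because $\Lambda=\Z$. The largest and smallest states at the end of Stage 1 differ by a number in $[M,2M]$. Subtracting multiples of this difference gives
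\begin{equation}\label{eq:long}
\|x\|\le K+|x|/M\qquad(x\in\Z).
\end{equation}
By Lemma~\ref{lem:real}(b), every integer $|x|\le2M$ is a sum of integers $x_0+x_1$ with $\|x_0\|\le L^5$ and $|mx_1|\le L^5kM$. Applying \eqref{eq:long} and then \eqref{eq:divide} to $mx_1$, we obtain
\[
K\le L^5+2t+\frac{8t}{\kappa}\,(K+L^5k).
\]
Here $8t/\kappa\le1/2$ and $k/\kappa\le L^{11}$. It follows that $K=O(L^{19})$.

\medskip
\noindent{\bf Stage 6. A set of $k$ nodes with sum zero.} Append the base value to the list. Partition $\VV$ into classes $X_i$ holding the values $y_i$. There are at most $L^4$ classes, and each has at least $\sigma/2$ nodes.

Give every class the weight $L^{20}$. By Lemma~\ref{lem:real}(a), adding at most $L^{29}$ to one weight makes the weighted sum of the $y_i$ vanish. The total weight $W$ is then at most $2L^{29}\le\sigma/4$. Now add $(k-W)|X_i|/n$ to the weight of $X_i$, for every $i$. Since the states have sum zero and $k/n<1/3$, the resulting real weights $w_i$ satisfy
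\[
\sum_iw_i=k,\qquad\sum_iw_iy_i=0,\qquad L^{20}\le w_i\le\tfrac56|X_i| .
\]
Round them to integers $c_i$ with $|c_i-w_i|<1$ and $\sum_ic_i=k$. The integer $z=\sum_ic_iy_i$ has $|z|\le L^4M$. By \eqref{eq:long}, $\|z\|\le K+L^4\le L^{20}-1$.

Subtracting a shortest expression of $z$ changes each $c_i$ by at most $\|z\|$ and preserves their total. The new counts lie in $[0,|X_i|]$ and describe $k$ nodes with sum zero. We have used $O(L^3)$ steps in all. \hfill$\square$

\subsection{Proof of Necessity for Theorem \ref{thm:main}}

A product of $T$ averaging matrices has entries in $m^{-T}\Z$. If it equals $\mathbf1\mathbf1^\top/n$, then $n\mid m^T$.

Now let $p^r\,\|\,m$ and $e=\lceil r/2\rceil$, and suppose that $k=n-m<p^e$. Write $\ord$ for the $p$-adic valuation. We have $\ord j\le e-1$ for $1\le j\le k$, and $e-1-r\le-e$. Given any sequence of cliques, start with the value $-k/m$ on the first clique and $1$ elsewhere. We claim that after every step the base value $v$ is nonzero and
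\begin{equation}\label{eq:padic}
\ord v\le\ord x_i-e\qquad\text{for every spare }i .
\end{equation}
This holds after the first step. Repeating a clique changes nothing. For any other step, the new spares consist of $j$ copies of $v$, with $1\le j\le k$, and some old spares. By \eqref{eq:padic}, $jv$ has smaller valuation than each old spare. So \eqref{eq:base} shows that the new base value has valuation
\[
\ord(jv)-r\le\ord v-e .
\]
All new spares have valuation at least $\ord v$, and the claim follows. The state never becomes $\mathbf0$, so the sequence is not exact. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

The case $n=m$ is trivial. Fix $0<\varepsilon<1/4$, and let $X$ be large. We count the $m\in(X/2,X]$ for which some $n>m$ has all its prime factors dividing $m$ and yet $T(n,m)=\infty$. By Theorems \ref{thm:main} and \ref{thm:fast}, such a pair has $n<2X$ and $k=n-m<L^{60}\lambda(m)$.

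Suppose that $\lambda(m)>X^{1-\varepsilon}$. Since $\lambda_2(m)\le m^{2/3}$, the number $m$ has a prime factor above $X^{1-\varepsilon}$. By Mertens' theorem there are $O(\varepsilon X)+o(X)$ such $m$.

Otherwise $k\le X^{1-\varepsilon/2}$. The product $\rad(n)$ of the distinct prime factors of $n$ divides $k$. So the number of pairs $(n,k)$ is at most
\[
\sum_{n\le2X}\frac{X^{1-\varepsilon/2}}{\rad(n)}
\le X^{1-\varepsilon/2}(2X)^{\varepsilon/4}\prod_p\Big(1+\frac1{p\,(p^{\varepsilon/4}-1)}\Big)=o(X),
\]
since the product converges. As $\varepsilon$ is arbitrary, the exceptional set has density zero. \hfill$\square$

\section{Fastest Finite-time Convergent Algorithms}\label{sec:fast}

The length $\delta n/m$ from \cite{Liu} can be beaten even when $m$ divides $n$.

\medskip
\noindent{\bf Example 3.} Let $n=24$ and $m=6$, so that $\delta n/m=12$. Four disjoint cliques produce values $a,b,c,d$ with sum zero. Average three nodes holding $a$ with three holding $b$, and likewise for $c$ and $d$. Then average three nodes from each of these two new cliques. The other $18$ nodes split into three cliques with states $a,b,c,d,(a+b)/2,(c+d)/2$. This is an exact sequence of length $10$. Some nodes act only twice and end with the weight $1/24$ on their own initial value. The proof in \cite{Liu} does not allow for denominators inherited from other nodes in this way.

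\begin{theorem}\label{thm:fast}
Let $n>m\ge2$, let every prime factor of $n$ divide $m$, and let $p$ be the least prime factor of $n$.
\begin{enumerate}[(i)]
\item If $n\ge m+m/p$, and in particular if $n\ge3m/2$, then
\[
\delta+\frac nm(\log_mn-2)\ \le\ T(n,m)\ \le\ \delta+\frac nm(\log_mn+10).
\]
\item If $m+m/p\le n\le2m$, then $T(n,m)=\delta+2$.
\item If $n\mid m^2$, then $T(n,m)=2\lceil n/m\rceil$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm of \cite{Liu} is optimal when $\delta=\lceil\log_mn\rceil$, by \eqref{eq:lb1} below. In general it can lose a factor of order $\log m$. For $m=2\ell$ with $\ell$ odd and $n=2^s\ell$ with $2^{s-1}\le m<2^s$, it takes $sn/m$ steps, whereas $T(n,m)\le13n/m$.
\end{remark}

\subsection{Proof of the Upper Bounds}

We regard the states as linear forms in initial values of sum zero, so no choice depends on the initial values. A set is \emph{balanced} if its states sum to zero. A node is \emph{settled} if its state is zero. In the next lemma, (b) and (d) adapt the constructions of \cite{Liu,Shi}.

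\begin{lemma}\label{lem:tools}
\begin{enumerate}[(a)]
\item Suppose a set is divided into $q$ parts of size at most $m$, one of size exactly $m$. Then $q$ steps inside the set turn the parts into classes.
\item Let $S$ be balanced, with $|S|\ge m$ and $p\mid\gcd(|S|,m)$. After $\lceil|S|/m\rceil$ steps, $S$ splits into $p$ balanced sets of equal size.
\item Given $s$ disjoint balanced sets of size $f\le m$ with $sf\ge m$, and $f$ further settled nodes, all these nodes can be settled in at most $2sf/m+1$ steps.
\item A set of $m^t$ nodes can be turned into a class in $tm^{t-1}$ steps. If all but $r$ of them already form a class, then $rt/m+2m^{t-1}$ steps suffice.
\item Given a balanced set of $\rho\ge m$ nodes and $\rho$ further settled nodes, all these nodes can be settled in at most $(\rho/m)(\log_m\rho+7)$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fill up each other part with nodes from the part of size $m$ and average it. Average the part of size $m$ last.

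(b) Apply (a) with at most one part smaller than $m$. Then divide every class into $p$ equal pieces.

(c) Put $\lfloor m/f\rfloor$ sets into each clique, possibly fewer into the last, and fill up with settled nodes. The first clique needs fewer than $f$ settled nodes, and afterwards $m$ are available. The count follows from $f\lfloor m/f\rfloor>m/2$.

(d) Order the nodes with the $r$ exceptional ones first. In round $i=1,\dots,t$, turn each consecutive block of $m^i$ nodes into a class. This takes $m^{i-1}$ steps per block, each using one node from each of its $m$ sub-blocks. Only the first $\lceil r/m^i\rceil$ blocks need treatment. Summing over $i$ gives both bounds.

(e) Let $M=m^t\le\rho<mM$ and $f=\lceil\rho/M\rceil\le m$. Enlarge the set to $f$ groups of $M$ nodes by adding settled nodes to the last group. By (d), at most $t\rho/m+2M/m$ steps turn the groups into classes. If $f=1$ we are done. Otherwise the groups split into $M$ balanced sets, each with one node from every group. At least $2\rho-fM\ge(f-2)M+2\ge f$ settled nodes remain. So (c) finishes in at most $4\rho/m+1$ steps.
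\end{proof}

We prove the upper bounds in three stages.

\medskip
\noindent{\bf Stage 1. The case $n\mid m^2$.} Write $n=qm+r$ with $0\le r<m$. In $\lceil n/m\rceil$ steps, form $q$ classes of size $m$ and one of size $r$. Both $m^2/n$ and $rm/n=m-qm^2/n$ are integers. Hence there are $q$ disjoint cliques that each contain the fraction $m/n$ of every class. They are balanced, and we average them. If $r>0$, one more step settles the remaining nodes. The total is $2\lceil n/m\rceil$. This gives the upper bound in (iii), and those in (i) and (ii) when $\delta=2$.

\medskip
\noindent{\bf Stage 2. The case $m+m/p\le n<(p+1)m$ with $\delta\ge3$.} Put $e_i=\gcd(n,m^i)/\gcd(n,m^{i-1})$. Comparing exponents of primes gives $e_\delta\mid\cdots\mid e_1\mid m$, $e_\delta\ge p$ and $n=e_1\cdots e_\delta$. Let
\[
\nu=m/n,\qquad b=n/e_1,\qquad D=e_3\cdots e_\delta,\qquad h=m/e_3 .
\]
Then $\nu b$ and $D\nu m$ are integers.

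We first divide $\VV$ into a class $P$ of size $m$, a class $K$ of size at least $m/p$, and further classes whose sizes are multiples of $b$.
\begin{itemize}
\item If $n\le2m$, take $K=\VV\setminus P$. This needs two steps.
\item If $2m<n\le pm$, then $p\ge3$ and $b\le m$. Take $|K|=b\lfloor2m/b\rfloor-m\in(m/3,m]$. Cut the rest into parts of size $b\lfloor m/b\rfloor>m/2$ and at most one smaller part, and apply Lemma~\ref{lem:tools}(a).
\item If $pm<n<(p+1)m$, turn $pm$ nodes into a class in $2p$ steps by Stage 1. Then average a clique $P$ containing all other nodes, and take $K=\VV\setminus P$.
\end{itemize}
In each case at most $2n/m+1$ steps are used. The size of $U=P\cup K$ is a multiple of $b$.

If $P$ and $K$ hold $\alpha$ and $\alpha'$, write the later states in $U$ as $\alpha+\xi_i(\alpha'-\alpha)$. The coefficients $\xi_i$ start at $0$ on $P$ and $1$ on $K$. Choose $Q\subset K$ of size $m/e_\delta$. For $i=\delta,\delta-1,\dots,3$, average $m/e_i$ nodes of $Q$ with $m-m/e_i$ nodes of $P$. The clique becomes the new $P$, and the rest of the old $P$ becomes the new $Q$. The sizes $m/e_i$ do not increase, so this is possible.

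Each of these $\delta-2$ steps divides the gap between the coefficients on $P$ and $Q$ by $e_i$. At the end $|Q|=h$, the gap is $1/D$, and all coefficients lie in $[0,1]\cap D^{-1}\Z$. Let $\xi$ be the coefficient on $P$. Put $y_i=\pm D(\xi_i-\xi)$, with the sign for which $y_i=1$ on $Q$, and let $R=U\setminus(P\cup Q)$.

We claim that $|y_i|\le h+1$ on $R$. If $n/m\le e_1$, then $|y_i|\le D\le m/e_2\le h$. Otherwise $e_1<p+1$, so all $e_i$ equal $p$. In that case $P\cup Q$ never changes, its coefficients sum to $h$, and $\xi_i=1$ on $R$. Thus $(p+1)\xi\ge1-1/D$. Since $pD=n/p<(p+1)h$, we get $|y_i|\le(pD+1)/(p+1)<h+1$.

Write $y(S)=\sum_{i\in S}y_i$. The number $s=\nu|U|$ is an integer, at most $m$. Since $\sum_{i\in U}\xi_i=|K|$ and $\nu|K|=s-\nu m$, the number
\[
\tau=\nu y(U)=\pm(Ds-D\nu m-sD\xi)
\]
is also an integer. We look for $s$ nodes of $U$ on which $y$ sums to $\tau$.

Consider the subsets of $R$ with at most $\lceil\nu|R|\rceil$ nodes. This family is connected under adding or removing one node, which changes the sum of $y$ by at most $h+1$. Choose a random size from $\lfloor\nu|R|\rfloor$ and $\lceil\nu|R|\rceil$ with mean $\nu|R|$, and then a uniform subset of that size. Its expected sum is $\nu y(R)=\tau-\nu h$. So the family has a member with sum at most $\tau$ and a member with sum at least $\tau-h$. A path between them cannot skip the $h+1$ integers of $[\tau-h,\tau]$. Hence some member $R'$ has $l=\tau-y(R')\in[0,h]$.

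Since $n/m<1+e_3$, we have $h\le\nu(m+h)$. So the integer $s-l$ is at least $\nu|R|$, and therefore at least $|R'|$. Take $R'$, together with $l$ nodes of $Q$ and $s-l-|R'|\le m$ nodes of $P$. These are the required $s$ nodes. The state is an affine function of $y$, so they carry the fraction $\nu$ of the sum of the states in $U$. Adding the fraction $\nu$ of every class outside $U$ gives a balanced clique, which we average.

If $n\le2m$, one more step settles the rest. The total is $2+(\delta-2)+2=\delta+2$, as required in (ii). If $n>2m$, split the remaining $n-m$ nodes into $p$ balanced sets of size less than $m$ by Lemma~\ref{lem:tools}(b), and apply Lemma~\ref{lem:tools}(c). The total is at most
\[
(2n/m+1)+(\delta-2)+1+n/m+(2n/m-1)<\delta+5n/m .
\]

\noindent{\bf Stage 3. The case $n\ge(p+1)m$.} We use induction on $n$. The number $n'=n/p$ is at least $m+m/p$, has no prime factor below $p$, and satisfies $\delta(n',m)\le\delta$. Split $\VV$ into $p$ balanced sets of size $n'$ by Lemma~\ref{lem:tools}(b). Settle one by the induction hypothesis and the others by Lemma~\ref{lem:tools}(e). Since $\lceil n/m\rceil\le3(n-n')/m$,
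\[
T(n,m)\le T(n',m)+\frac{n-n'}m(\log_mn+10)\le\delta+\frac nm(\log_mn+10).
\]
This proves the upper bound in (i). \hfill$\square$

\subsection{Proof of the Lower Bounds}

Consider an exact sequence of length $T$. The first bound extends the argument of \cite{Shi} for pairs. If node $i$ lies in $h_i$ of the cliques, nonnegativity shows that the $(i,i)$ entry of the product is at least $m^{-h_i}$. So $h_i\ge\lceil\log_mn\rceil$. As $\sum_ih_i=Tm$,
\begin{equation}\label{eq:lb1}
T\ge\frac nm\lceil\log_mn\rceil .
\end{equation}

For the second bound put $q=\lceil n/m\rceil-1$, so that $qm<n$ and $T>q$. Some node $j$ avoids the first $q$ cliques, and some node $i$ avoids the last $q$. Deleting these factors does not change the $(i,j)$ entry of the product. If $T\le2q$, this entry would be $0$ or $1$. Thus $T>2q$ and $1/n\in m^{-(T-2q)}\Z$, which gives
\begin{equation}\label{eq:lb2}
T\ge\delta+2\lceil n/m\rceil-2 .
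\end{equation}
Inequality \eqref{eq:lb2} gives the lower bounds in (ii) and (iii), and the one in (i) for $n\le m^2$. If $n>m^2$, then $\delta\le\log_2n<2\log_2(n/m)\le2n/m$, and the lower bound in (i) follows from \eqref{eq:lb1}. \hfill$\square$

\section{Conclusions}\label{sec:concl}

Finite-time averaging with cliques of size $m<n$ needs the prime factors of $n$ to divide $m$, and it needs at least $\lambda(m)$ nodes outside each clique. For large $m$ these are the only obstructions, up to the margin in \eqref{eq:hyp}. For $n\ge3m/2$ we have also found the length of a fastest algorithm up to an additive $O(n/m)$.

The classification is not complete. Our results leave open some pairs with $n<3m/2$ for which $m<m_0$, or for which $n-m$ lies between $\lambda(m)$ and the bound \eqref{eq:hyp}. The pair $(81,75)$ is an example. For $n<3m/2$ it also remains to close the gap between the lower bound $\delta+2$ and the $O(\log^3m)$ steps of our construction.

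\end{document}
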